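# A short proof of the frequency bound for finite state machines in random environments

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A finite state machine with $2^k$ states is adapted to one sample of a binary Markov chain. From a later sample of length $n$ it selects the bits that it predicts to be 0. Ratsaby bounded the deviation between the frequency and the probability of 1 among the selected bits by an explicit quantity of order $\sqrt{2^k/n}$. We give a short, self-contained proof based on one centered sum and one martingale. It gives the stronger order $k/\sqrt n$ and applies to every method of adaptation.

The original constant is too small for some first-order chains that are close to fair coin tossing, as we show by a counterexample. We prove the theorem as originally stated outside a small explicit neighborhood of fair coin tossing, and with a corrected constant inside it.

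**Keywords and phrases:** Markov chain, subsequence selection, frequency stability, martingale.

## 1. Introduction

A machine that predicts the bits of a random sequence also selects a subsequence, namely the bits that it predicts to be 0. Ratsaby [9] studied the law of large numbers for this subsequence when the input is a Markov chain and the machine has been adapted to an earlier sample of the same chain. Our subject is his main result, Theorem 7.1 in the corrected version of [9]. Its precursors [7, 8] measure the deviation from the unconditional probability of 1, whereas this theorem uses the probability of 1 given that 0 is predicted.

The proof in [9], the only one we know of, first compares the adapted machine with the Bayes rule. It then bounds the number of selected bits and the number of selected ones separately, and takes a union bound over decision functions. Both stages split the range of a random count into dyadic intervals. Concentration is imported from Kontorovich and Weiss [5], whose hypothesis is verified through the theory of primitive matrices.

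None of these steps is needed. Given the past, the adapted machine is a fixed machine, so it does not matter how well it has learned. The deviation, multiplied by the length of the output, is a single sum of centered terms. We bound this sum by revealing the bits one at a time. The only concentration tool is Hoeffding's lemma for one bounded random variable, whose proof we include.

The ingredients are classical. The exponential martingale method is due to Hoeffding [4] and Azuma [1]. Glynn and Ormoneit [3] applied it to chains that satisfy Doeblin's condition, and our use of Doob's martingale is closest to that of Moulos [6]. The contraction step goes back to Markov and Doeblin (see [5]). Treating a trained rule as fixed on later data is the hold-out principle, studied for Markov chains in [2], and the centering is the usual one for ratio estimators. Our contribution is to reduce the theorem to these ingredients, to remove its term $2^k$, and to correct its constant in the one case where a correction is needed.

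Sections 2–5 give the definitions, section 6 states the results and section 7 proves the bound. The Appendix contains the counterexample.

## 2. Preliminaries

Fix positive integers $k,k^*$ and let $K:=\max\{k,k^*\}$. For a binary sequence $\{X_t:t\in\mathbb Z\}$, let $S_t$, $S^*_t$ and $W_t$ be the words formed by its last $k$, $k^*$ and $K$ bits up to and including time $t$. Let $\mathcal F_t:=\sigma(X_j:j\le t)$, and let $\mathbb I$ denote an indicator.

The *environment* is a stationary Markov chain of order $k^*$, that is,
$$\mathbb P(X_{t+1}=1\mid\mathcal F_t)=q(1|S^*_t),$$
where $0<q(1|s)<1$ for every $s\in\{0,1\}^{k^*}$. We write $Q$ for the transition matrix of $\{S^*_t\}$.

A *system* is given by a decision function $d:\{0,1\}^k\to\{0,1,\mathrm{REJECT}\}$. It selects $X_t$ exactly when $d(S_{t-1})=0$. If $d$ takes the value 0 somewhere, define
$$\beta_d:=\mathbb P\left(X_t=1\mid d(S_{t-1})=0\right).\tag{2.1}$$
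By stationarity this does not depend on $t$.

## 3. Adapting the system to the environment

In [9] the decision function is learned from a sample $X^{(m)}=\{X_{T+t}\}_{t=-K+1}^m$. For $s\in\{0,1\}^k$ let
$$\alpha_s:=\frac1m\sum_{t=1}^{m}\mathbb I\{S_{T+t}=s\},\qquad \hat p(1|s):=\frac1{\alpha_sm}\sum_{t=0}^{m-1}\mathbb I\{S_{T+t}=s,\ X_{T+t+1}=1\}.$$
The adapted decision $\hat d(s)$ is 1 if $\hat p(1|s)>\frac12+\mathcal T(\alpha_s,\delta)$ and 0 if $\hat p(1|s)<\frac12-\mathcal T(\alpha_s,\delta)$. It is REJECT otherwise, and also when $\alpha_s=0$. The threshold is
$$\mathcal T(\alpha,\delta):=\varrho\sqrt{\frac{32}{m\alpha^2}\ln\frac{2^{k+4}}{\delta\alpha}},\tag{3.1}$$
where $\delta$ is a confidence parameter and $\varrho$ is any upper bound on the constant $\rho$ of section 5. As in [9], $\beta_{\hat d}$ is the function (2.1) evaluated at $d=\hat d$.

## 4. Statement of the problem

The system is run on a second sample, which begins after the first has ended. By stationarity we may index it as $X^{(n)}=\{X_t\}_{t=-K+1}^n$, with $T+m<-K+1$. In particular $\hat d$ is $\mathcal F_0$-measurable. This is the only property of $\hat d$ that our proof uses.

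The output $\Xi_1,\dots,\Xi_\nu$ consists of the bits $X_t$, $1\le t\le n$, for which $\hat d(S_{t-1})=0$. The problem is to bound
$$\Delta:=\left|\frac1\nu\sum_{l=1}^\nu\Xi_l-\beta_{\hat d}\right|.$$
We set $\Delta:=0$ when $\nu=0$.

## 5. Mixing

In $k^*$ steps the chain can write any word of length $k^*$, while in fewer steps it cannot pass from $0\cdots0$ to $1\cdots1$. Hence the least $l$ with $Q^l>0$, called $\mathfrak l_0$ in [9], equals $k^*$. Let $\mu_0$ be the smallest entry of $Q^{k^*}$. Whatever the past, each word of length $k^*$ comes next with probability at least $\mu_0$. Put
$$c:=1-2^{k^*}\mu_0\in[0,1),\qquad H:=\frac{Kc}{1-c}.\tag{5.1}$$
Each of the two symbols begins $2^{k^*-1}$ of these words, so
$$\frac{1-c}2\le q(1|s)\le\frac{1+c}2\qquad\text{for all }s.\tag{5.2}$$
In particular, $c=0$ only for fair coin tossing. This is Assumption 1 of [9], which therefore always holds.

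With $\theta:=c^{1/k^*}$, the constants (6.3) and (6.4) of [9] are
$$\rho:=\begin{cases}\dfrac{c}{1-c}&\text{if }c>0,\ k^*=1,\\[2ex] \dfrac{2^{k^*-1}}{\theta^{k^*-1}(1-\theta)}&\text{if }c>0,\ k^*\ge2,\\[2ex] 2^{k^*-1}&\text{if }c=0,\end{cases}\qquad r:=\begin{cases}1&\text{if }k<k^*,\\ k-k^*+2&\text{if }k\ge k^*.\end{cases}\tag{5.3}$$

## 6. Result

**Theorem 6.1.** *Let $\hat d$ be any $\mathcal F_0$-measurable decision function, and let $n\ge1$ and $0<\delta\le1$. With probability at least $1-\delta$,*
$$\nu\Delta\le(1+H)\sqrt{\frac n2\ln\frac{16}\delta}.\tag{6.1}$$

For a fixed environment, $H$ is $O(k)$. So when a fixed fraction of the bits is selected, the deviation is $O(k/\sqrt n)$, which is logarithmic in the number of states. The main theorem of [9] follows by comparing constants.

**Corollary 6.1** (Theorem 7.1 of [9], corrected). *Let $m,n\ge1$, $0<\delta\le1$, $\ell\in\{1,\dots,n\}$ and $\omega\in(\ell/n,1]$. Let $\hat d$ be as in section 3 and put $R:=\max\{r\rho,1/7\}$. The probability that both $\nu\ge\omega n$ and*
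$$\Delta>\frac{4R}{\omega}\sqrt{\frac2n\left((2^k+4)\ln2+\ln\frac{1-\ell/n}{(\omega-\ell/n)\,\delta}\right)}\tag{6.2}$$
*is at most $\delta$. The same holds with any other threshold in place of (3.1), including that of Corollary 7.1 of [9].*

The statement in [9] has $r\rho$ in place of $R$, so the two are identical whenever $r\rho\ge1/7$. This covers every chain with $k^*\ge2$ and every chain with $c=0$, since then $\rho\ge1$. It also covers $k^*=1$ with $c\ge1/15$, since then $r\ge2$ and $\rho\ge1/14$. The statements can thus differ only for first-order chains whose transition probabilities all lie within $1/30$ of $1/2$. Among these chains a correction is unavoidable.

**Proposition 6.1.** *For every $k\ge1$ and $0\le a<1/8$, Corollary 6.1 becomes false if $R$ is replaced by $\max\{r\rho,a\}$. In particular, the statement printed in [9], which is the case $a=0$, fails for some chains.*

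The smallest valid replacement for $1/7$ therefore lies in $[1/8,1/7]$. We do not determine it exactly.

## 7. Proof of Theorem 6.1

### 7.1. Summary of main steps

Fix a nonrandom decision function $d$ that takes the value 0 somewhere, and let
$$Z_t:=\mathbb I\{d(S_{t-1})=0\}\,(X_t-\beta_d),\qquad Z:=\sum_{t=1}^nZ_t.$$
By (2.1), $\mathbb EZ_t=0$. On the event $\hat d=d$ we have $\nu\Delta=|Z|$.

Section 7.2 shows that the current state changes the expected sum of the future terms by at most $H$. Section 7.3 deduces a tail bound for $Z$ given $\mathcal F_0$, and section 7.4 substitutes $d=\hat d$.

### 7.2. Bounding the influence of the current state

The sequence $\{W_t\}$ is a Markov chain with respect to $\{\mathcal F_t\}$. For a real function $\varphi$ on $\{0,1\}^K$ write
$$P\varphi(w):=\mathbb E[\varphi(W_1)\mid W_0=w],\qquad\operatorname{osc}\varphi:=\max\varphi-\min\varphi.$$
Let $g(w):=\mathbb E[Z_1\mid W_0=w]$ and $h_j:=\sum_{i=0}^{j-1}P^ig$, with $h_0=0$. Then
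$$\mathbb E[Z_{t+1}+\dots+Z_{t+j}\mid\mathcal F_t]=h_j(W_t).\tag{7.1}$$

**Lemma 7.1.** *For every $j\ge0$, $\operatorname{osc}h_j\le H$.*

*Proof.* By (5.2), the numbers $q(1|s)$ lie in an interval $J$ of length $c$. So does $\beta_d$, which is a weighted average of them. Each value of $g$ is either 0 or of the form $q(1|s)-\beta_d$, and hence lies in $J-\beta_d$. Thus $\operatorname{osc}g\le c$.

Since $P$ averages, it does not increase oscillation. Moreover, $\operatorname{osc}P^K\varphi\le c\operatorname{osc}\varphi$. To see this, let $\psi(u):=\mathbb E[\varphi(X_1,\dots,X_K)\mid S^*_{k^*}=u]$ for $u\in\{0,1\}^{k^*}$. Given $S^*_{k^*}=(X_1,\dots,X_{k^*})$, the later bits are independent of $W_0$, so
$$P^K\varphi(w)=\mu_0\sum_u\psi(u)+\sum_u\Big(\mathbb P(S^*_{k^*}=u\mid W_0=w)-\mu_0\Big)\psi(u).$$
The first sum does not depend on $w$. The second has nonnegative weights that total $c$, so it lies between $c\min\varphi$ and $c\max\varphi$. This proves the contraction, and hence
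$$\operatorname{osc}h_j\le\sum_{i\ge0}\operatorname{osc}P^ig\le K(c+c^2+\cdots)=H.\qquad\square$$

### 7.3. Bounding the probability of large deviation

Hoeffding's lemma [4] states that if $D$ has mean zero and lies in an interval of length $b$, then $\mathbb Ee^{\lambda D}\le e^{\lambda^2b^2/8}$ for all real $\lambda$. Indeed, $\ln\mathbb Ee^{\lambda D}$ and its derivative vanish at $\lambda=0$, and its second derivative is the variance of a distribution on that interval, which is at most $b^2/4$.

By (7.1), the martingale $M_t:=\mathbb E[Z\mid\mathcal F_t]$ is
$$M_t=Z_1+\dots+Z_t+h_{n-t}(W_t),\qquad0\le t\le n.$$
Its initial value $M_0=h_n(W_0)$ has mean zero, so $|M_0|\le H$ by Lemma 7.1.

Given $\mathcal F_{t-1}$, the only random part of $M_t-M_{t-1}$ is $Z_t+h_{n-t}(W_t)$. Since $-\beta_d\le Z_t\le1-\beta_d$, this lies in an interval of length $1+H$, and of length 1 when $t=n$. Applying Hoeffding's lemma conditionally for $t=n,\dots,1$ gives
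$$\mathbb E\left[e^{\lambda(Z-M_0)}\mid\mathcal F_0\right]\le e^{\lambda^2V/8},\qquad V:=(n-1)(1+H)^2+1.$$
For $x>0$, Markov's inequality with $\lambda=\pm4x/V$ yields $\mathbb P(|Z-M_0|>x\mid\mathcal F_0)\le2e^{-2x^2/V}$. So, given $\mathcal F_0$, with probability at least $1-\delta$,
$$|Z|\le H+\sqrt{\frac V2\ln\frac2\delta}\le\sqrt{(H^2+V)\left(1+\frac12\ln\frac2\delta\right)}\le(1+H)\sqrt{\frac n2\ln\frac{16}\delta}.\tag{7.2}$$
The second step is the Cauchy–Schwarz inequality. The third uses $H^2+1\le(1+H)^2$ and $e^2<8$.

### 7.4. Combining

The event $\hat d=d$ belongs to $\mathcal F_0$, and on it $\nu\Delta=|Z|$. By (7.2), the probability that $\hat d=d$ and (6.1) fails is at most $\delta\,\mathbb P(\hat d=d)$. This is also true if $d$ never takes the value 0, since then $\nu=0$. Summing over $d$ proves Theorem 6.1. $\square$

*Proof of Corollary 6.1.* We first check that $H\le r\rho$. We have $K\le rk^*$: this is an equality if $k<k^*$, and otherwise $rk^*\ge r+k^*-1=k+1$. We also have $k^*c/(1-c)\le\rho$. This is immediate from (5.3) if $c=0$ or $k^*=1$, and otherwise it follows from
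$$1-c=(1-\theta)(1+\theta+\dots+\theta^{k^*-1})\ge k^*\theta^{k^*-1}(1-\theta).$$
Thus $H\le r\rho\le R$, and since $1\le7R$ we get $1+H\le8R$. If (6.1) holds and $\nu\ge\omega n$, then
$$\Delta\le\frac{4R}\omega\sqrt{\frac2n\left(4\ln2+\ln\frac1\delta\right)}.$$
Because $\omega\le1$, this is smaller than the right side of (6.2). $\square$

## Appendix

*Proof of Proposition 6.1.* Decreasing $a$ can only enlarge the event in question, so assume $a>0$. Take $k^*=1$ and let the bits be independent with $\mathbb P(X_t=1)=p<1/2$. Then $\mu_0=p$, $\rho=(1-2p)/(2p)$ and $r=k+1$. Since $4a<1/2$, we can choose $p$ so close to $1/2$ that
$$r\rho\le a\qquad\text{and}\qquad\sigma:=\sqrt{p(1-p)}>4a.$$
Take $\varrho=\ell=\omega=1$ and $n\ge2$.

Let $m\to\infty$ with $n$ and $\delta$ fixed. For each state $s$, the law of large numbers shows that, in probability, $\alpha_s$ tends to a positive constant, $\hat p(1|s)\to p$ and $\mathcal T(\alpha_s,\delta)\to0$. So with probability tending to 1 we have $\hat d\equiv0$, and then $\nu=n$ and $\beta_{\hat d}=p$. The probability of the event in Corollary 6.1, with $a$ in place of $R$, therefore tends to
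$$\mathbb P\left(\left|\frac1n\sum_{t=1}^nX_t-p\right|>4a\sqrt{\frac{2\Lambda}n}\right),\qquad\Lambda:=(2^k+4)\ln2+\ln\frac1\delta.$$
As $n\to\infty$, the central limit theorem shows that this tends to $\mathbb P\big(|N|>(4a/\sigma)\sqrt{2\Lambda}\big)$, where $N$ is standard normal. As $\delta\to0$, the last probability is $\delta^{(4a/\sigma)^2+o(1)}$. It exceeds $\delta$ for small $\delta$, because $4a<\sigma$. Choosing first $\delta$, then $n$, then $m$ gives a counterexample. $\square$

For a numerical counterexample to the printed statement, take $k=1$, $p=0.499$, $n=3$ and $\delta=1/2$ in this construction. Then $r\rho=2/499$, and the bound of [9] is below $0.03$. Every possible frequency of 1 among three bits differs from $p$ by more than $0.16$. So the event claimed to have probability at most $1/2$ has probability tending to 1 as $m\to\infty$.

The error arises in the Appendix of [9]. The inequality quoted there from [5] requires the prefactor in the mixing estimate to be at least 1, but for $\mathfrak l_0=1$ it is applied with the prefactor $c<1$. Using the prefactor 1 would replace $\rho=c/(1-c)$ by $1/(1-c)$. Corollary 6.1 also implies the theorem amended in that way, for all chains, since $R\le r/(1-c)$ when $k^*=1$.
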